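# Neither Rational nor Radical: Trajectory Properties of Iterated Quantum Bayesian Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical Bayesian updating on fixed evidence has a direction. Run forward, it recovers the state that produced the evidence. Run backward, as repeated prior hacking, it drives almost every prior to certainty. We show that the quantum Bayes rule, the Petz map, has no such direction. For any smooth flow with a trapping region, there is an open set of strictly positive, invertible channels, supplied with exact evidence, for which an open set of priors follows that flow forever, with arbitrarily small error in velocity. This holds for updating and for hacking alike. In particular, no continuous measure of fit improves at every nontrivial Petz update. We then separate the two sources of quantumness. If only the evidence is quantum, updating still recovers the truth, but hacking can leave all but an arbitrarily small fraction of priors undecided. If only the hypotheses are quantum, almost every prior radicalizes, in the sense that just $O(\log N)$ of its first $N$ hacks are appreciably mixed.

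## I. Introduction

Repeating Jeffrey's update on the same evidence is a standard route to the maximum-likelihood estimate [1, 2]. Aw, Wang and Sidajaya [3] recently asked what lies in the opposite direction. A backward step is a *prior hack* [4]: the agent fixes a conclusion and looks for a prior that would justify it. For strictly positive, invertible classical channels, they found a sharp asymmetry. Updating improves the fit with the evidence and leads to the true state. Hacking worsens the fit and sends almost every prior to a pure state, which they call *radicalization*.

These notions come from the study of quantum retrodiction, where Bayes' rule is replaced by the Petz map [5], a choice with strong axiomatic support [6, 7]. Can the rational agent and the dogmatic one still be told apart there by where they end up?

Only parts of the forward picture are known. Murk, Tan, Müller and Šafránek [8] proved that Petz iteration never decreases the likelihood when the channel is a measurement. They also found a step that decreases it for noncommuting outputs and imperfect data. Even for measurements, the iteration can stall at a wrong, rank-deficient state [8, 9]. A different iteration, in which the evidence also changes, is studied in [10]. In the backward direction, a single quantum hack is known to exist [4], but we know of no result on iterating it.

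Our main result is that quantum Bayesian trajectories can reproduce arbitrary dynamics, in either direction. This occurs under the direct quantum counterparts of the assumptions in [3]: a fixed, strictly positive, invertible channel, and evidence generated by a full-rank state. The statement is in the spirit of Smale's theorem on competing species [11] and its analogue for learning in games [12]. Here, however, there is a single agent, who receives the same truthful evidence at every step.

We also determine which classical conclusion survives when only one side of the channel is quantum. For strictly positive, injective channels and truthful evidence, the picture is as follows.

| Hypotheses | Evidence | Does updating recover the truth? | Does almost every prior radicalize? |
|---|---|---|---|
| classical | classical | Yes [2, 9] | Yes [3] |
| classical | quantum | Yes (Theorem 3) | Not always (Theorem 4) |
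| quantum | classical | Not always [8, 9] | Yes, outside $O(\log N)$ of $N$ steps (Theorem 5) |
| quantum | quantum | Arbitrary dynamics occur (Theorem 2) | Arbitrary dynamics occur (Theorem 2) |

Section II introduces the Petz update and presents the main result. Section III treats radicalization. Section IV explains the mechanisms, and Section V lists what remains open. The main text contains sketches, and complete proofs are in Appendix A.

## II. Trajectory Properties of the Petz Update

Let $\mathbb M_d$ be the $d\times d$ complex matrices and $\mathcal S_d$ the density matrices. We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ for the operator norm. A channel $\mathcal E:\mathbb M_d\to\mathbb M_{d'}$ is *strictly positive* if $\mathcal E\gamma>0$ for every state $\gamma$. It is *invertible* if it is a linear bijection. The evidence $\omega$ is a full-rank output state, and it is *truthful* if $\omega=\mathcal E\rho$ for a true state $\rho$.

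For a strictly positive channel, the Petz update of a prior $\gamma$ is

$$
F(\gamma)=\sqrt\gamma\,R(\gamma)\sqrt\gamma,\qquad
R(\gamma)=\mathcal E^\dagger\!\left[(\mathcal E\gamma)^{-1/2}\,\omega\,(\mathcal E\gamma)^{-1/2}\right]. \tag{1}
$$

Since $R>0$, the update preserves supports. An *updating trajectory* satisfies $\gamma_{i+1}=F(\gamma_i)$. A *hacking trajectory* is any sequence of states with $F(\eta_{i+1})=\eta_i$. Such sequences always exist ([4]; see also Appendix A.2), but we do not assume that they are unique.

We call $Z=R-\mathbb 1$ the *response* to the evidence, so that

$$
F(\gamma)=\gamma+\sqrt\gamma\,Z(\gamma)\sqrt\gamma,\qquad \operatorname{Tr}[\gamma Z(\gamma)]=0. \tag{2}
$$

A Hermitian-valued function $Y$ on the states is *admissible* if it extends smoothly to a neighborhood and satisfies $\operatorname{Tr}[\gamma Y(\gamma)]=0$.

The *hypotheses are classical* if priors are probability vectors, regarded as diagonal states, and $\mathcal E\gamma=\sum_x\gamma(x)\sigma_x$ for some states $\sigma_x$. The *evidence is classical* if $\mathcal E$ is a measurement $\{E_y\}$ and $\omega$ is a distribution $q$ on its outcomes.

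### A. Which Responses Can Evidence Produce?

For classical evidence, $R$ is the gradient of a concave log-likelihood. For quantum evidence, normalization is the only constraint on the shape of the response.

**Theorem 1.** *Let $Y$ be admissible on $\mathcal S_n$, let $r\ge1$ be an integer, and let $\delta>0$. There is a dimension $k$ such that, for every sufficiently small $\epsilon>0$, some strictly positive channel $\mathbb M_n\to\mathbb M_k$ and some full-rank evidence have a response with*

$$
\|Z/\epsilon-Y\|_{C^r(\mathcal S_n)}<\delta.
$$

*The same holds with classical hypotheses, for diagonal $Y$ on the simplex.*

*Proof.* A suitably unbalanced output qubit pushes the prior along one observable, with a strength determined by a second, unrelated observable. Direct sums of outputs add these responses, and the sums are dense. See Appendix A.1. ∎

One may take $Y$ to be the negative of any other response. Up to scale and an arbitrarily small error, whatever one piece of evidence does, another does the opposite for every prior at once.

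### B. Arbitrary Trajectories from Truthful Evidence

The evidence in Theorem 1 may be incompatible with the channel. Truthfulness and invertibility are real restrictions. For instance, a full-rank fixed point has $R=\mathbb 1$, which then forces $\mathcal E\gamma=\omega$ and $\gamma=\rho$. Nevertheless, all dynamics reappear once there are additional dimensions.

Let $X$ be a smooth vector field on the trace-one Hermitian matrices in $\mathbb M_n$. A *trapping region* is a nonempty compact set $K=\{h\le0\}$, where $h$ is smooth and $\nabla h\cdot X<0$ on $\{h=0\}$. We take $K$ to consist of full-rank states. Any flow on $\mathbb R^m$ with a trapping region can be put in this form by appending strongly contracting coordinates and rescaling.

For $d>n$, regard $\mathcal S_n$ as a face of $\mathcal S_d$. Let $P$ project onto $\mathbb C^n$, and set $Q=\mathbb 1-P$.

**Theorem 2.** *Fix such $X$ and $K$, a tolerance $\delta>0$, and a direction $s=+1$ (updating) or $s=-1$ (hacking). There exist $d>n$, numbers $\epsilon,t_*\in(0,\delta)$, and a nonempty open set of pairs $(\mathcal E,\rho)$ with the following properties.*

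1. *The channel $\mathcal E:\mathbb M_d\to\mathbb M_d$ is strictly positive and invertible, and $\rho$ has full rank.*
2. *For the evidence $\omega=\mathcal E\rho$, the update $F$ is a bijection of $\mathcal S_d$. Thus every hack is unique.*
3. *Put $\gamma_i=F^{si}(\gamma_0)$ and $\xi_i=P\gamma_iP/\operatorname{Tr}[P\gamma_i]$. If $\xi_0\in K$ and $\operatorname{Tr}[Q\gamma_0]<t_*$, then for all $i\ge0$,*

$$
\xi_i\in K,\qquad \|\gamma_i-\xi_i\|<\delta,\qquad
\left\|\frac{\xi_{i+1}-\xi_i}{\epsilon}-X(\xi_i)\right\|<\delta. \tag{3}
$$

*Proof.* Theorem 1 produces $X$ on the face. We choose the action of the channel on the additional dimensions so that the evidence becomes truthful. A binary measurement then makes the face attracting in the chosen direction, without changing the motion on it. See Appendix A.3. ∎

The priors in item 3 include a nonempty open set of full-rank states. They can be made to circulate around a limit cycle, or to trace approximate solutions of the Lorenz equations, for all time.

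**Corollary 1.** *For a nonempty open set of strictly positive, invertible channels with truthful evidence, an open set of full-rank priors has nonconvergent updating trajectories. Moreover, no continuous $\Phi:\mathcal S_d\to\mathbb R$ satisfies $\Phi(F\gamma)<\Phi(\gamma)$ whenever $F\gamma\ne\gamma$.*

*Proof.* Let $K$ be a solid torus inside the Bloch ball. Let $X$ rotate along its core circle while contracting toward that circle. Apply Theorem 2 with $s=+1$ and $\delta<\min_K\|X\|$. By (3), the steps $\xi_{i+1}-\xi_i$ are bounded away from zero. Also, $F$ maps $K$ into itself without fixed points, so the inequality fails at a minimizer of $\Phi$ on $K$. ∎

This includes $\Phi(\gamma)=D(\omega\|\mathcal E\gamma)$ for every divergence $D$ that is continuous on full-rank states. The stepwise improvement in [3, Theorem 2] therefore cannot be restored by choosing a different quantum divergence.

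### C. Classical Hypotheses Still Lead to the Truth

With classical hypotheses, (1) applies the pretty good measurement [13] of the ensemble $\{\gamma(x),\sigma_x\}$ to $\omega$. The outcome distribution becomes the next prior. By Theorem 1, this procedure can have essentially any response. For truthful evidence, however, it always converges.

**Theorem 3.** *Let $\sigma_1,\dots,\sigma_d$ be full-rank states, not necessarily commuting. Let $\omega=\sum_xp(x)\sigma_x$ and $\operatorname{supp}p\subseteq\operatorname{supp}\gamma_0$. Then*

$$
D_{\rm KL}(p\|\gamma_{i+1})\le D_{\rm KL}(p\|\gamma_i),
$$

*with equality only if $\mathcal E\gamma_i=\omega$. The sequence $\gamma_i$ converges to a distribution $p'$ with $\mathcal Ep'=\omega$. If the $\sigma_x$ are linearly independent, it converges to $p$.*

*Proof.* The update factors are obtained by applying a Gram matrix with nonnegative entries to $p$. This forces their $p$-weighted harmonic mean to be at least one. See Appendix A.4. ∎

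## III. Trajectory Properties of Quantum Prior Hacking

### A. Hacking Without Radicalization

Classically, the priors that escape radicalization form a null set [3]. Theorem 2, with $s=-1$ and $K$ a small ball around $\mathbb 1/n$, gives the following contrast.

**Corollary 2.** *For every $n\ge2$ and $\delta>0$, there is a nonempty open set of strictly positive, invertible channels with truthful evidence for which an open set of full-rank priors keeps purity below $1/n+\delta$ throughout iterated hacking.*

No coherence in the prior is needed for this failure. It can affect nearly the whole trit simplex.

**Theorem 4.** *Let $0<\delta<1$. There are three linearly independent, full-rank states $\sigma_x$, and truthful evidence from a full-support $p$, for which hacks are unique and every interior prior with $\eta_0(3)\le1-\delta$ satisfies*

$$
\limsup_{i\to\infty}\left\|\eta_i-\left(\tfrac12,\tfrac12,0\right)\right\|\le\delta.
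$$

*Proof.* The construction for Theorem 2 is arranged so that hacking eliminates the third hypothesis and equalizes the other two. See Appendix A.5. ∎

By Theorem 3, every interior prior in this same example converges to $p$ under updating.

### B. Does Measuring the Evidence Restore Radicalization?

Now let the hypotheses be quantum and the evidence classical. A measurement is *informationally complete* if its effects span the Hermitian matrices. "Almost every" refers to Lebesgue measure on $\mathcal S_d$.

**Theorem 5.** *Let $\{E_y\}$ be informationally complete, with every $E_y>0$, and let $q$ have full support. There is a constant $C$ such that, for almost every $\eta_0$, every hacking trajectory from $\eta_0$ satisfies*

$$
\sum_{i=1}^N\sqrt{1-\operatorname{Tr}\eta_i^2}\;\le\;C\log N \tag{4}
$$

*for all sufficiently large $N$. If $d=2$, every hacking trajectory converges to a pure state unless it starts at a full-rank fixed point.*

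*Proof.* Up to a bounded factor, hacking expands a certain weighted volume exponentially in the left side of (4). The weighted volume reachable in $N$ steps grows only polynomially. See Appendix A.6. ∎

For any $\delta>0$, only $O(\log N)$ of the first $N$ iterates can thus have purity below $1-\delta$. In particular, the purity tends to one along a set of times of density one. The evidence need not be truthful.

## IV. Discussion

### A. Why Does Quantum Evidence Lose the Direction?

Along a traceless direction $H$, a classical outcome contributes $q(y)\operatorname{Tr}[E_yH]/\operatorname{Tr}[E_y\gamma]$ to the response. The same observable sets both the direction and the strength, so the response is a gradient.

The qubit in Appendix A.1 contributes $\operatorname{Tr}[LH]/\sqrt{\operatorname{Tr}[B\gamma]}$. Here $L$ is written into a coherence and $B$ into a population, and they can be chosen independently. This freedom is absent from the Kubo–Mori update of [8], whose response is a gradient by construction.

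### B. How Can Truthful Evidence Suppress the Truth?

Truthfulness implies $\operatorname{Tr}[\rho Z]\ge0$. Suppose $PZP=0$. If $\rho$ has no coherence between $P$ and $Q$, this inequality prevents the response from being negative on all the neglected hypotheses.

With coherence, the block $PZQ$ can satisfy the inequality while $QZQ$ is negative definite. The off-diagonal block does rotate the prior toward $\rho$, but by (2) its effect is proportional to the square root of the neglected weight. That weight decays geometrically, so the total rotation stays small.

### C. What Replaces the Separatrices?

The classical proof of radicalization examines finitely many fixed points [3]. In the quantum setting, every pure state is fixed, and $F$ need not be differentiable at the boundary. Theorem 5 therefore uses a global volume estimate. Volume expansion has also been used to study learning in games [14]. The conclusion resembles the purification of repeatedly measured quantum systems [15], although that is a stochastic phenomenon proved with martingales.

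## V. Conclusion

The two classical conclusions have different origins. Recovery of the truth follows from having classical hypotheses, while radicalization, in the sense of (4), follows from having classical evidence. When both sides are quantum, updating and hacking can each reproduce any flow with a trapping region.

Three questions remain. Our constructions use small steps and do not optimize the dimension, so it is open whether an invertible qubit channel with truthful evidence can sustain an oscillation. The trajectories in Theorem 2 approach mixed but rank-deficient states, and we do not know whether such dynamics can stay uniformly full rank. Finally, for $d\ge3$, we have not shown that the exceptional steps allowed by Theorem 5 eventually cease.

## References

[1] L. B. Lucy, Astron. J. **79**, 745 (1974).

[2] Y. Vardi, L. A. Shepp and L. Kaufman, J. Am. Stat. Assoc. **80**, 8 (1985).

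[3] C. C. Aw, L. Z. L. Wang and P. Sidajaya, *Rational v. Radical: Trajectory Properties of Iterated Bayesian Updates*, arXiv:2611.24430 (2026).

[4] C. C. Aw and P. Sidajaya, *Schrödinger Bridges via the Hacking of Bayesian Priors in Classical and Quantum Regimes*, arXiv:2603.18665 (2026).

[5] D. Petz, Q. J. Math. **39**, 97 (1988).

[6] A. J. Parzygnat and F. Buscemi, Quantum **7**, 1013 (2023).

[7] J. Surace, C. Li and F. Buscemi, *Inevitability of the Petz transpose map*, arXiv:2610.40158 (2026).

[8] S. Murk, I. Tan, F. Müller and D. Šafránek, *Connecting Quantum Tomography and Quantum Retrodiction*, arXiv:2606.23777 (2026).

[9] P. Sidajaya, C. C. Aw, M. Liu and V. Scarani, *Tomographic Limits of the Petz Recovery Map*, arXiv:2608.21309 (2026).

[10] L. Lautenbacher, F. Ahnefeld, S. F. Huelga and M. B. Plenio, *Iterative Petz Protocols for Quantum State Recovery*, arXiv:2611.32995 (2026).

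[11] S. Smale, J. Math. Biol. **3**, 5 (1976).

[12] G. P. Andrade, R. Frongillo and G. Piliouras, *Learning in matrix games can be arbitrarily complex*, Proc. COLT (2021).

[13] P. Hausladen and W. K. Wootters, J. Mod. Opt. **41**, 2385 (1994).

[14] Y. K. Cheung and G. Piliouras, *Vortices instead of equilibria in minmax optimization*, Proc. COLT (2019).

[15] H. Maassen and B. Kümmerer, *Purification of quantum trajectories*, IMS Lecture Notes Monogr. Ser. **48**, 252 (2006).

[16] M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken, Neural Netw. **6**, 861 (1993).

[17] R. Bhatia, *Positive Definite Matrices* (Princeton University Press, 2007), Ch. 4.

[18] R.-C. Li, BIT **37**, 67 (1997).

[19] I. Csiszár and G. Tusnády, Statistics & Decisions, Suppl. **1**, 205 (1984).

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions* (CRC Press, 1992), Ch. 3.

[21] K. Życzkowski and H.-J. Sommers, J. Phys. A **36**, 10115 (2003).

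## Appendix A: Proofs

### A.1 Proof for Theorem 1

#### Responses Generate a Convex Cone

Take two channels with the same input, with evidence $\omega_1,\omega_2$ and responses $Z_1,Z_2$. The channel $\lambda\mathcal E_1\oplus(1-\lambda)\mathcal E_2$, with evidence $\lambda\omega_1\oplus(1-\lambda)\omega_2$, has response

$$
\lambda Z_1+(1-\lambda)Z_2, \tag{A1}
$$

because the weights cancel inside the bracket in (1). This operation preserves truthfulness for a common $\rho$.

A constant channel, with its own full-rank output as evidence, has $Z=0$. Combining with it multiplies a response by any chosen $\lambda\in(0,1)$. We call this *dilution*.

Let $\mathcal C$ be the $C^r$ closure of the positive multiples of responses. By (A1), it is a convex cone. By dilution, it suffices to show that $\mathcal C$ contains every admissible $Y$.

An admissible $Y$ is determined by its traceless part $Y^0$, through $Y=Y^0-\operatorname{Tr}[\gamma Y^0]\mathbb 1$. We may therefore work with the one-form $H\mapsto\operatorname{Tr}[Y(\gamma)H]$ on traceless Hermitian $H$.

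#### One Qubit Gives Both Signs

Fix Hermitian $L$ and $B>0$, and put $\ell(\gamma)=\operatorname{Tr}[L\gamma]$ and $b(\gamma)=\operatorname{Tr}[B\gamma]$. For large $S$, define

$$
\Sigma(\gamma)=\begin{pmatrix}b(\gamma)&\ell(\gamma)\\ \ell(\gamma)&S\operatorname{Tr}\gamma\end{pmatrix},
\qquad
\mathcal E\gamma=\frac{\Sigma(\gamma)}{2S}\oplus\frac{S\operatorname{Tr}\gamma-b(\gamma)}{2S}.
$$

The Choi matrix of $\Sigma$ is $\begin{pmatrix}B^T&L^T\\L^T&S\mathbb 1\end{pmatrix}$, which is positive definite for large $S$. Hence $\mathcal E$ is a strictly positive channel.

Take $v=(1,S^{3/4})^T$ and $\omega=(vv^T/|v|^2)\oplus0$. This evidence is singular, but $R$ is linear in $\omega$, so its response belongs to $\mathcal C$. With $u=\Sigma(\gamma)^{-1/2}v$ and $H$ traceless,

$$
|v|^2\operatorname{Tr}[Z(\gamma)H]=u^T\Sigma(H)u=u_1^2\,b(H)+2u_1u_2\,\ell(H). \tag{A2}
$$

Write $b,\ell$ for the values at $\gamma$, and let $D=\sqrt{Sb-\ell^2}$. The formula for a $2\times2$ square root gives

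$$
u_1=\frac{S+D-\ell S^{3/4}}{D\sqrt{S+b+2D}},\qquad
u_2=\frac{(b+D)S^{3/4}-\ell}{D\sqrt{S+b+2D}}.
$$

Both $u_1$ and $S^{-1/4}u_2$ are smooth functions of $(\gamma,S^{-1/4})$ up to $S^{-1/4}=0$. Their values there are $b^{-1/2}$ and $1$. Multiplying (A2) by $S^{-1/4}/2$ and letting $S\to\infty$, we find that $\mathcal C$ contains

$$
H\longmapsto b(\gamma)^{-1/2}\,\ell(H). \tag{A3}
$$

Since $L$ may be replaced by $-L$, it contains the closed linear span of these forms.

#### The Span Is Dense

We use the differentiation argument familiar from neural-network approximation [16]. Set $B=\mathbb 1+tB'$, with $B'$ Hermitian. Derivatives of (A3) at $t=0$ are $C^r$ limits of finite differences, and no derivative of $(1+t)^{-1/2}$ vanishes there. The closed span therefore contains $(\operatorname{Tr}[B'\gamma])^j\ell(H)$ for every $j\ge0$.

Powers of linear functions span the polynomials, and polynomials are $C^r$ dense among the smooth functions on $\mathcal S_n$. This proves the claim. For classical hypotheses, take $B$ and $L$ diagonal. ∎

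### A.2 Hacking a Weak Response

**Lemma 1.** *Suppose $\|Z\|_{C^1(\mathcal S_d)}\le C_0\epsilon$. If $\epsilon$ is small enough in terms of $C_0$ and $d$, then $F$ is a bijection. For $s=\pm1$ and every state $\gamma$,*

$$
F^s(\gamma)=\gamma+\sqrt\gamma\,\big(sZ(\gamma)+O(\epsilon^2)\big)\sqrt\gamma,
$$

*where the error is Hermitian and its constant depends only on $C_0$ and $d$.*

*Proof.* Fix a state $\tau$. For $R>0$, the unique solution $A\ge0$ of $ARA=\tau$ is the matrix geometric mean

$$
A_\tau(R)=R^{-1}\#\tau=R^{-1/2}\big(R^{1/2}\tau R^{1/2}\big)^{1/2}R^{-1/2}.
$$

Following the iteration in [4], define $\Psi(\gamma)=A^2/\operatorname{Tr}A^2$ with $A=A_\tau(R(\gamma))$. If $F(\gamma)=\tau$, then $\Psi(\gamma)=\gamma$. Conversely, $\Psi(\gamma)=\gamma$ gives $F(\gamma)=\tau/\operatorname{Tr}A^2$, and taking traces gives $F(\gamma)=\tau$. By Brouwer's theorem, hacks thus exist without any smallness assumption.

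The geometric mean is monotone and homogeneous of degree $1/2$ in each argument [17]. Hence $e^{-t}R\le R'\le e^tR$ implies

$$
e^{-t/2}A_\tau(R)\le A_\tau(R')\le e^{t/2}A_\tau(R).
$$

So $A_\tau$ is Lipschitz near $R=\mathbb 1$, uniformly in $\tau$. Also $\operatorname{Tr}A^2=1+O(\epsilon)$. Thus $\Psi$ has Lipschitz constant $O(\epsilon)$, and its fixed point is unique. This makes $F$ a bijection and, by compactness, a homeomorphism.

Only the expansion for $s=-1$ remains. Let $\tau=F(\gamma)$ have full rank, and put $A=\sqrt\gamma$, $T=\sqrt\tau$ and $R=R(\gamma)$. Polar decomposition gives $AR^{1/2}=TU$ with $U$ unitary, so

$$
\gamma=T\,UR^{-1}U^\dagger\,T.
$$

As in the perturbation theory of polar factors [18], we use a Sylvester identity:

$$
T(U-\mathbb 1)+(U-\mathbb 1)A=TU(\mathbb 1-R^{-1/2})+U(\mathbb 1-R^{1/2})A.
$$

Take entries between eigenvectors of $T$ on the left and eigenvectors of $A$ on the right. Each entry of $U-\mathbb 1$ is then a convex combination of the corresponding entries of $U(\mathbb 1-R^{-1/2})$ and $U(\mathbb 1-R^{1/2})$. Hence $\|U-\mathbb 1\|=O(\epsilon)$, however small the eigenvalues are. It follows that

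$$
UR^{-1}U^\dagger=\mathbb 1-Z(\gamma)+O(\epsilon^2)=\mathbb 1-Z(\tau)+O(\epsilon^2).
$$

For singular $\tau$, approximate by full-rank states and pass to a convergent subsequence of the error terms. ∎

### A.3 Proof for Theorem 2

#### Making the Evidence Truthful

**Lemma 2.** *Let $Y_*$ be admissible on $\mathcal S_n$, let $\delta>0$, and let $s=\pm1$. There are $d>n$ and $C_0$ such that the following holds for every small $\epsilon>0$. On a nonempty open set of pairs $(\mathcal E,\rho)$ as in item 1 of Theorem 2, the response to $\mathcal E\rho$ gives a field $Y=sZ/\epsilon$ with $\|Y\|_{C^1(\mathcal S_d)}<C_0$ and*

$$
\|PY(\xi)P-Y_*(\xi)\|<\delta,\qquad QY(\xi)Q<-Q\qquad(\xi\in\mathcal S_n). \tag{A4}
$$

*The second inequality is understood on the range of $Q$.*

*Proof.* Theorem 1 provides a channel $\mathcal N:\mathbb M_n\to\mathbb M_k$, evidence $\omega_0>0$, and $t>0$ with $\|sZ_{\mathcal N}/t-Y_*\|<\delta$ on $\mathcal S_n$. Choose $d>\max(n,k+3)$ and a full-rank $\rho\in\mathcal S_d$ with $P\rho Q\ne0$. Put $w=\operatorname{Tr}[Q\rho]$.

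For small $\beta>0$, set

$$
c=w+\beta(1-w),\qquad \tau=\frac{c\,\omega_0-\beta\,\mathcal N(P\rho P)}{w}.
$$

The matrix $\tau$ has trace one, and it is positive for small $\beta$. Define the channel

$$
\mathcal E_1\gamma=\Big(\beta\,\mathcal N(P\gamma P)+\operatorname{Tr}[Q\gamma]\,\tau\Big)\oplus(1-\beta)\operatorname{Tr}[P\gamma].
$$

Then $\mathcal E_1\rho=c\,\omega_0\oplus(1-c)$, while $\mathcal E_1\xi=\beta\mathcal N\xi\oplus(1-\beta)$ for $\xi\in\mathcal S_n$. Substitution in (1) shows that the truthful response satisfies

$$
PZ_1(\xi)P=c\,Z_{\mathcal N}(\xi).
$$

Add a little depolarizing noise to make $\mathcal E_1$ strictly positive, and keep the evidence truthful. Its outputs on $\mathcal S_n$ were already positive definite. By continuity, $\|sPZ_1P/(ct)-Y_*\|<\delta$ still holds there.

Next, put

$$
O=P\rho Q+Q\rho P-s\theta Q,
$$

with $\theta>0$ so small that $\|O\|_\infty<1$ and $o_\rho:=\operatorname{Tr}[O\rho]>0$. Let $\mathcal E_2$ be the measurement $\{(\mathbb 1\pm O)/2\}$. With $o=\operatorname{Tr}[O\gamma]$, its truthful response is

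$$
Z_2(\gamma)=\frac{o_\rho-o}{1-o^2}\,(O-o\mathbb 1). \tag{A5}
$$

On $\mathcal S_n$ we have $o=0$. Therefore $PZ_2P=0$ and $sQZ_2Q=-o_\rho\theta Q$ there.

Combine the two channels as in (A1), and consider

$$
Y=\frac{s}{ct}\left(Z_1+\frac{1-\lambda}{\lambda}Z_2\right).
$$

The first inequality in (A4) holds for every $\lambda$, and the second holds for small $\lambda$. Fix such a $\lambda$ and a constant $C_0>\|Y\|_{C^1}$.

Dilute with a constant channel of output dimension $d-k-3$. For every $0<\epsilon<\lambda ct$, this gives a strictly positive channel $\mathcal E$ on $\mathbb M_d$ whose truthful response is $s\epsilon Y$.

Finally, replace $\mathcal E$ by $(1-\nu)\mathcal E+\nu\,\mathrm{id}$. Its determinant is a polynomial in $\nu$ that is nonzero at $\nu=1$, so the channel is invertible for all small $\nu>0$. Among strictly positive channels, the truthful response depends continuously on $(\mathcal E,\rho)$ in the $C^1$ norm. All the required conditions are open, which proves the lemma. ∎

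#### The Trajectory Stays Near the Face

Decrease $\delta$ so that

$$
\xi\in K,\quad \|e\|\le\delta,\quad 0<\epsilon\le\delta
\quad\Longrightarrow\quad \xi+\epsilon(X(\xi)+e)\in K \tag{A6}
$$

for traceless Hermitian $e$. This is possible by compactness. Near $\{h=0\}$, such a step decreases $h$, and elsewhere in $K$ the function $h$ is bounded away from zero.

Let $Y_*(\xi)$ be $\xi^{-1/2}X(\xi)\xi^{-1/2}$, multiplied by a smooth cutoff that equals one on $K$ and is supported on full-rank states. It is admissible because $\operatorname{Tr}X=0$. Apply Lemma 2 with tolerance $\delta/2$. Lemma 1 then gives item 2, together with

$$
\gamma_{i+1}=\gamma_i+\epsilon\sqrt{\gamma_i}\,Y_i\sqrt{\gamma_i},\qquad Y_i=Y(\gamma_i)+O(\epsilon).
$$

Let $2c_0$ be the least eigenvalue of any state in $K$. Let $\Pi_i$ be the spectral projector of $\gamma_i$ for its $d-n$ smallest eigenvalues. Suppose that

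$$
\xi_i\in K,\qquad \operatorname{Tr}[Q\gamma_i]\le\kappa. \tag{A7}
$$

As $\kappa,\epsilon\to0$, the differences $\gamma_i-\xi_i$, $\sqrt{\gamma_i}-\sqrt{\xi_i}$, $\Pi_i-Q$ and $Y_i-Y(\xi_i)$ tend to zero uniformly. The map $\gamma\mapsto P\gamma P/\operatorname{Tr}[P\gamma]$ is smooth near the face and is the identity on it. By (A4), we can therefore fix $\kappa,\epsilon$ so small that (A7) implies both norm bounds in (3), as well as

$$
\Pi_iY_i\Pi_i\le-\tfrac12\Pi_i,\qquad
\gamma_j\ge c_0(\mathbb 1-\Pi_j)\quad(j=i,i+1).
$$

By (A6), it also implies $\xi_{i+1}\in K$.

It remains to propagate the second condition in (A7). Put $t_i=\operatorname{Tr}[\Pi_i\gamma_i]$. The variational principle for the smallest eigenvalues, together with $[\Pi_i,\gamma_i]=0$, gives

$$
t_{i+1}\le\operatorname{Tr}[\Pi_i\gamma_{i+1}]\le(1-\epsilon/2)\,t_i.
$$

Consequently,

$$
\|\Pi_{i+1}-\Pi_i\|^2=2\operatorname{Tr}[\Pi_i(\mathbb 1-\Pi_{i+1})]
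\le\frac2{c_0}\operatorname{Tr}[\Pi_i\gamma_{i+1}]\le\frac{2t_i}{c_0}.
$$

In the same way, $t_0\le t_*$ and $\|\Pi_0-Q\|^2\le2t_*/c_0$. If (A7) holds through time $i$, summing the geometric series yields

$$
\operatorname{Tr}[Q\gamma_{i+1}]\le t_{i+1}+\|\Pi_{i+1}-Q\|
\le t_*+\sqrt{\frac{2t_*}{c_0}}\left(1+\frac4\epsilon\right).
$$

Choose $t_*<\delta$ so that the right side is below $\kappa$. By induction, (A7) and (3) hold for all $i$. ∎

### A.4 Proof for Theorem 3

Let $\phi(t)=\log t+1/t-1$. This function is nonnegative, and $\phi(t)\to0$ only if $t\to1$.

**Lemma 3.** *Let $G$ be a real positive semidefinite matrix with nonnegative entries. Suppose $G\pi=\mathbf 1$ for some probability vector $\pi$. If $w$ is a probability vector and $g=Gw$, then, summing over the support of $w$,*

$$
\sum_j\frac{w_j}{g_j}\le1,\qquad\text{and hence}\qquad
\sum_jw_j\log g_j\ge\sum_jw_j\phi(g_j).
$$

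*Proof.* No row of $G$ vanishes, so $G_{jj}>0$, and $g_j>0$ whenever $w_j>0$. Put $u_j=w_j/g_j$ on that support and $u_j=0$ elsewhere. Let $m=\sum_ju_j=u^TG\pi$. Since $\pi^TG\pi=1$, Cauchy–Schwarz and the arithmetic–geometric mean inequality give

$$
m^2\le u^TGu\le\sum_{j,k}G_{jk}w_jw_k\,\frac{g_j^{-2}+g_k^{-2}}2=m.
$$

Thus $m\le1$. ∎

For a prior $\gamma$, put $\sigma=\mathcal E\gamma$ and

$$
G_{xx'}=\operatorname{Tr}[\sigma_x\sigma^{-1/2}\sigma_{x'}\sigma^{-1/2}].
$$

This is the Gram matrix of the positive operators $\sigma^{-1/4}\sigma_x\sigma^{-1/4}$. It satisfies $G\gamma=\mathbf 1$, and $g=Gp$ is the vector of update factors. Lemma 3 gives

$$
D_{\rm KL}(p\|\gamma)-D_{\rm KL}(p\|F\gamma)=\sum_xp(x)\log g_x\ge\sum_xp(x)\phi(g_x)\ge0. \tag{A8}
$$

We also have

$$
\sum_xp(x)g_x-1=\|\sigma^{-1/4}(\omega-\sigma)\sigma^{-1/4}\|^2\ge\|\omega-\sigma\|^2. \tag{A9}
$$

If the left side of (A8) is zero, then $g=1$ on $\operatorname{supp}p$, and (A9) gives $\sigma=\omega$.

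Along a trajectory, the left side of (A8) is summable. Hence $g_x\to1$ on $\operatorname{supp}p$, and (A9) gives $\mathcal E\gamma_i\to\omega$. We finish as in the classical argument [19]. Any accumulation point $p'$ satisfies $\mathcal Ep'=\omega$ and $\operatorname{supp}p'\subseteq\operatorname{supp}\gamma_0$, so (A8) also applies to $p'$. Then $D_{\rm KL}(p'\|\gamma_i)$ is nonincreasing and tends to zero along a subsequence. Therefore $\gamma_i\to p'$. ∎

### A.5 Proof for Theorem 4

Repeat the construction in Lemma 2 with three classical hypotheses, $n=2$, $s=-1$, and no restriction on the output dimension. Choose a full-support $p$ with $p(3)>1-\delta$, and take

$$
Y_*(\xi)=(\operatorname{Tr}\xi^2)\mathbb 1-\xi.
$$

Now $O=\theta Q$, so $o_\rho>0$ holds without coherence. By (A5), the third entry of $Z_2$ is

$$
\frac{\theta^2\,(p(3)-\gamma(3))\,(1-\gamma(3))}{1-\theta^2\gamma(3)^2}.
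$$

This is bounded below by a positive constant on $\{\gamma(3)\le1-\delta\}$. For small $\lambda$, the third entry of $Y$ is therefore below $-1$ on that whole region. After dilution, an arbitrarily small perturbation makes the $\sigma_x$ linearly independent and preserves the strict inequalities.

Lemma 1 applies to diagonal states, since $\Psi$ preserves them. For small $\epsilon$, it gives unique hacks and $\eta_{i+1}(3)\le(1-\epsilon/2)\eta_i(3)$. Thus $\eta_i(3)\to0$.

Put $z_i=\log(\eta_i(1)/\eta_i(2))$. If the tolerance in (A4) and the step $\epsilon$ are small enough, then at all late times

$$
z_{i+1}-z_i=\epsilon\big(-\tanh(z_i/2)+e_i\big),\qquad |e_i|\le\delta/4.
$$

Whenever $|\tanh(z_i/2)|\ge\delta/2$, the next step moves toward zero by at least $\epsilon\delta/4$. Every step has length at most $2\epsilon$. For small $\epsilon$, it follows that $\limsup|\tanh(z_i/2)|\le\delta$. Since

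$$
\tanh(z_i/2)=\frac{\eta_i(1)-\eta_i(2)}{\eta_i(1)+\eta_i(2)},
$$

the theorem follows. ∎

### A.6 Proof for Theorem 5

We first obtain a summable quantity from the change in fit. We then bound the Jacobian of $F$, and finally integrate over trajectories. Assume $d\ge2$. Positive constants $c,C$ depend only on the measurement and $q$, and may change from line to line.

For a full-rank state $\gamma$, let $A=\sqrt\gamma$ have eigenvalues $a_1\ge\dots\ge a_d$. Put

$$
p_y=\operatorname{Tr}[E_y\gamma],\qquad \hat E_y=E_y/p_y,\qquad
R=\sum_yq_y\hat E_y,\qquad \bar E_y=\hat E_y-R.
$$

Strict positivity gives $p_y\ge c$ and $c\mathbb 1\le R\le C\mathbb 1$. Note that $\operatorname{Tr}[\gamma\bar E_y]=0$ and $\sum_yq_y\bar E_y=0$. Taking entries in an eigenbasis of $\gamma$, define

$$
V(\gamma)=\operatorname{Tr}[ZAZA]=\sum_{j,k}a_ja_k|Z_{jk}|^2,
\qquad
W(\gamma)=\prod_{j,k=1}^d(a_j+a_k).
$$

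#### A Summable Quantity

Let $\mathcal D(\gamma)=\sum_yq_y\log(q_y/p_y)$. Its monotonicity under $F$ is due to Murk et al. [8]. We need a quantitative form.

The Gram matrix $G_{yy'}=\operatorname{Tr}[\hat E_yA\hat E_{y'}A]$ has nonnegative entries and satisfies $Gp=\mathbf 1$. The vector $g=Gq$ has entries $g_y=\operatorname{Tr}[E_yF\gamma]/p_y$, which lie in a fixed compact subset of $(0,\infty)$. On that subset, $t-1-\log t\le C\phi(t)$. Lemma 3 therefore gives

$$
V(\gamma)=\sum_yq_y(g_y-1)\le C\sum_yq_y\log g_y
=C\big(\mathcal D(\gamma)-\mathcal D(F\gamma)\big). \tag{A10}
$$

As $\mathcal D$ is bounded, every full-rank hacking trajectory satisfies

$$
\sum_{i\ge1}V(\eta_i)\le C. \tag{A11}
$$

The entries of $F\gamma-\gamma$ are $a_ja_kZ_{jk}$, and $a_ja_k\le a_2$ unless $j=k=1$. The $(1,1)$ entry is minus the sum of the other diagonal entries. Hence

$$
\|F\gamma-\gamma\|^2\le d\,a_2V. \tag{A12}
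$$

#### Factorizing the Jacobian

Let $J(\gamma)$ be the absolute Jacobian determinant of $F$ on the trace-one hyperplane. Formula (1) extends $F$ to positive definite matrices, homogeneously of degree zero.

Let $\mathcal L$ be the derivative of $\gamma\mapsto\sqrt\gamma R\sqrt\gamma$ with $R$ held fixed. Explicitly,

$$
\mathcal L(A\Xi+\Xi A)=AR\,\Xi+\Xi RA
$$

for Hermitian $\Xi$. On all Hermitian matrices, define

$$
\Lambda(H)=\mathrm DF(H)+\operatorname{Tr}[RH]\,F\gamma
=\mathcal L(H)-\sum_yq_y\operatorname{Tr}[\bar E_yH]\,A\bar E_yA.
$$

The map $\Lambda$ sends $\gamma$ to $F\gamma$, and both have trace one. On traceless matrices, it agrees with $\mathrm DF$ up to multiples of $F\gamma$. Thus $|\det\Lambda|=J$. Sylvester's determinant identity now gives

$$
J=\det\mathcal L\cdot|\det(I-M)|,\qquad
M_{yy'}=\sqrt{q_yq_{y'}}\operatorname{Tr}\!\big[\bar E_y\,\mathcal L^{-1}(A\bar E_{y'}A)\big]. \tag{A13}
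$$

#### The First Factor Telescopes

Let $\mu_1\ge\dots\ge\mu_d>0$ be the eigenvalues of $AR$. The map $\Xi\mapsto AR\,\Xi+\Xi RA$ has eigenvalues $\mu_j+\mu_k$, so

$$
\det\mathcal L=\frac{\prod_{j,k}(\mu_j+\mu_k)}{W(\gamma)}.
$$

Now $(AR)^2=(F\gamma)R(\gamma)$. Hence the $\mu_j^2$ are the eigenvalues of $\sqrt{F\gamma}\,R(\gamma)\sqrt{F\gamma}$. This differs from the second iterate $F^2\gamma$ only in the argument of $R$. Since $R(\gamma)\le e^{C\|F\gamma-\gamma\|}R(F\gamma)$, eigenvalue monotonicity and (A12) give

$$
\det\mathcal L\le\frac{W(F^2\gamma)}{W(\gamma)}\,e^{C\sqrt{a_2V}}. \tag{A14}
$$

#### The Second Factor Detects Mixedness

We compare $M$ with the positive semidefinite matrix

$$
M^0_{yy'}=\sqrt{q_yq_{y'}}\operatorname{Tr}[\bar E_yA\bar E_{y'}A].
$$

Fix $E=\bar E_{y'}$, and let $\Xi$ solve $AR\,\Xi+\Xi RA=AEA$. Then

$$
\mathcal L^{-1}(AEA)=AEA-AZ\Xi-\Xi ZA,
\qquad
\|AZ\Xi\|\le\sqrt V\,\|A^{-1/2}\Xi\|. \tag{A15}
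$$

Set $B=R^{1/2}AR^{1/2}$, $\tilde\Xi=R^{1/2}\Xi R^{1/2}$ and $\tilde E=R^{-1/2}ER^{-1/2}$. The equation becomes $B\tilde\Xi+\tilde\Xi B=B\tilde EB$. The eigenvalues of $B$ are the $\mu_j$, and $ca_j\le\mu_j\le Ca_j$. In an eigenbasis of $B$,

$$
\tilde\Xi_{jk}=\frac{\mu_j\mu_k}{\mu_j+\mu_k}\tilde E_{jk}.
$$

It follows that

$$
\|A^{-1/2}\Xi\|^2\le C\operatorname{Tr}[\tilde\Xi B^{-1}\tilde\Xi]
\le C\sum_{j,k}\min(\mu_j,\mu_k)|\tilde E_{jk}|^2
\le C\big(|\tilde E_{11}|^2+a_2\big).
$$

Moreover,

$$
\sum_j\mu_j\tilde E_{jj}=\operatorname{Tr}[AE]=\operatorname{Tr}[(A-\gamma)E]=O(a_2).
$$

Since $\mu_1\ge c$, this gives $\tilde E_{11}=O(a_2)$. Thus $\|A^{-1/2}\Xi\|^2\le Ca_2$, and (A15) yields

$$
\|M-M^0\|\le C\sqrt{a_2V}. \tag{A16}
$$

We need two bounds on $M^0$. First, it is the compression of the matrix $(\sqrt{q_yq_{y'}}\,G_{yy'})$ to the orthogonal complement of $\sqrt q$. That matrix is symmetric, has nonnegative entries, and sends $(\sqrt{q_y})_y$ to $(g_y\sqrt{q_y})_y$. The Schur test and (A12) give

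$$
\|M^0\|_\infty\le\max_yg_y\le1+C\sqrt{a_2V}. \tag{A17}
$$

Second, let $v_1,v_2$ be the two leading eigenvectors of $\gamma$. Then

$$
\operatorname{Tr}M^0\ge2a_1a_2\sum_yq_y|\langle v_1|\bar E_y|v_2\rangle|^2\ge c\,a_2. \tag{A18}
$$

To justify the last step, suppose the sum vanished. Then $\langle v_1|E_y|v_2\rangle=p_y\langle v_1|R|v_2\rangle$ for every $y$. Summing over $y$ gives $\langle v_1|R|v_2\rangle=0$, so all these entries vanish, contrary to informational completeness. Compactness, over all states and orthonormal pairs, gives a uniform lower bound.

Apply $\det T\le e^{\operatorname{Tr}(T-I)}$ to $T=(I-M)^T(I-M)$. Using $\|M^0\|^2\le\|M^0\|_\infty\operatorname{Tr}M^0$ and (A16)–(A18), we obtain

$$
|\det(I-M)|^2\le e^{-2\operatorname{Tr}M+\|M\|^2}
\le e^{-\operatorname{Tr}M^0+C\sqrt{a_2V}}
\le e^{-ca_2+C\sqrt{a_2V}}.
$$

Combine this with (A13) and (A14), and absorb the square root by the arithmetic–geometric mean inequality. For some fixed $c_1>0$,

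$$
J(\gamma)\le\frac{W(F^2\gamma)}{W(\gamma)}\,e^{-c_1a_2(\gamma)+CV(\gamma)}. \tag{A19}
$$

#### Integrating over All Trajectories

An $N$-step hacking trajectory is determined by its last state $\eta_N$. Put $T_N=\sum_{i=1}^Na_2(\eta_i)$. Multiplying (A19) along the trajectory and using (A11), we get

$$
e^{c_1T_N}J_{F^N}(\eta_N)
\le C\,\frac{W(F\eta_0)W(\eta_0)}{W(\eta_{N-1})W(\eta_N)}
\le\frac{C}{W(\eta_N)^2}.
$$

The last step uses boundedness of $W$ and the inequality $F\gamma\ge c\gamma$.

Fix $\beta>0$. Since $F\gamma\le C\gamma$, the condition $\eta_0\ge\beta\mathbb 1$ implies $\eta_N\ge\beta C^{-N}\mathbb 1$. The area formula [20] states that integrating a nonnegative function against the Jacobian of a $C^1$ map equals integrating its sum over preimages. Therefore

$$
\int_{\eta_0\ge\beta\mathbb 1}\ \sum_{\eta_N:\,F^N\eta_N=\eta_0}e^{c_1T_N}\,d\eta_0
\le C\int_{\gamma\ge\beta C^{-N}\mathbb 1}\frac{d\gamma}{W(\gamma)^2}. \tag{A20}
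$$

Under Lebesgue measure, the ordered eigenvalues $\lambda_j=a_j^2$ have density proportional to $\prod_{j<k}(\lambda_j-\lambda_k)^2$ with respect to $d\lambda_2\cdots d\lambda_d$ [21]. We have

$$
W^2=4^d\prod_j\lambda_j\prod_{j<k}(a_j+a_k)^4,\qquad
(\lambda_j-\lambda_k)^2\le(a_j+a_k)^4,\qquad \lambda_1\ge\frac1d.
$$

The right side of (A20) is thus at most

$$
C\left(\int_{\beta C^{-N}}^1\frac{d\lambda}{\lambda}\right)^{d-1}\le C_\beta N^{d-1}.
$$

Multiply (A20) by $N^{-d-1}$ and sum over $N$. The result is finite. For almost every $\eta_0\ge\beta\mathbb 1$, it follows that $e^{c_1T_N}\le N^{d+1}$ for all large $N$, simultaneously on every trajectory. Let $\beta$ decrease to zero along a sequence. Since $1-\operatorname{Tr}\gamma^2\le2d\,a_2^2$, this proves (4).

#### Convergence for Qubits

Let $d=2$. Pure states have constant trajectories, so suppose $\eta_0$ has full rank and is not fixed. Constants may now depend on $\eta_0$.

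By (A10),

$$
\mathcal D(\eta_i)\ge\mathcal D(\eta_0)>\mathcal D(F\eta_0)\ge\min\mathcal D.
$$

The function $\mathcal D$ is convex with gradient $-R$, so $Z$ can vanish only at a minimizer. Compactness gives $\|Z(\eta_i)\|\ge c$. As $V\ge a_2^2\|Z\|^2$, equation (A11) implies $a_2(\eta_i)\to0$. The condition $\operatorname{Tr}[\gamma Z]=0$ then gives $Z_{11}(\eta_i)\to0$.

We have $\det R=(1+Z_{11})(1+Z_{22})-|Z_{12}|^2$. Hence there is $c_2>0$ such that, at every late time,

$$
|Z_{12}|\ge c_2\qquad\text{or}\qquad|\log\det R|\ge c_2.
$$

Call a time *coherent* if the first inequality holds. At coherent times $a_2\le CV$, so their contribution to $\sum_i a_2(\eta_i)$ is finite.

The steps tend to zero by (A11) and (A12). Therefore $\log\det R$ has constant sign on each late run of noncoherent times. Since $\det\eta_{i-1}=\det R(\eta_i)\det\eta_i$, the determinant increases or decreases geometrically along such a run. Also, $a_2$ is comparable to $\sqrt{\det\gamma}$. The sum of $a_2$ over a run between two coherent times is thus at most a constant times its values at those two times. An initial finite run contributes a finite amount, and an infinite final run must be geometrically decreasing.

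Consequently $\sum_ia_2(\eta_i)<\infty$. By (A11), (A12) and Cauchy–Schwarz, $\sum_i\|\eta_{i+1}-\eta_i\|<\infty$. The trajectory converges, and its limit is pure because $a_2(\eta_i)\to0$. ∎
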